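# Optimal Regulation for Fairness under Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradwohl, Shapira and Tennenholtz showed that competing firms with fair classifiers can form an unfair ecosystem. They asked which regulations restore fairness while keeping the benefits of having several classifiers. We answer this question for Equal Opportunity and for Equalized Odds. Our regulations hide the applicant in a *lineup* of randomly drawn past borrowers, which every firm evaluates with its own model. The joint distribution of offers is then exactly fair, for any number of firms and any correlations among them. The firms share no data, and the regulator needs no knowledge of their models. Equal Opportunity needs a single decoy. Equalized Odds uses a queue of decoys in which the applicant's unknown label determines the parity of a change point.

We prove that both lineups are optimal: a classifier can be guaranteed to firms under all correlation structures if and only if the lineup implements it. This holds even against regulators who know the market completely. As a consequence we determine the price of ecosystem fairness. Equal Opportunity costs at most half of a firm's advantage over guessing. Equalized Odds doubles small error rates and, up to constants, squares small advantages.

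## 1 Introduction

Fairness requirements are usually imposed on one decision maker at a time, but people seldom face only one. A borrower applies to several banks, and her welfare depends on the whole set of offers she receives.

Gradwohl, Shapira and Tennenholtz (2025), henceforth GST, showed that this distinction matters. Every lender may satisfy Equal Opportunity (EO) or Equalized Odds (ED) while the market violates it. The following is their leading example.

**Example 1.** There are $n$ lenders, each with false-negative rate $\beta$ on both of two groups. On group 0 they all use the same purchased model, and on group 1 their errors are independent. Each lender is EO. Yet a deserving borrower is rejected everywhere with probability $\beta$ in group 0 and $\beta^n$ in group 1.

What can a regulator do? GST note that assigning each borrower to one fair lender solves the problem, but only by removing competition. They leave open which regulations achieve ecosystem fairness and keep its benefits. The difficulty is that fairness in every sub-market amounts to $2^n-1$ constraints on correlations that no single lender observes.

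In this paper we show that all these constraints can be met at once, at a cost that does not grow with $n$. We also identify the best possible way to meet them.

**Contributions.** Section 2 defines regulations. It also shows that an adjustment computed from the lenders' separate statistics can guarantee ecosystem fairness only by reducing the market's coverage to that of a divided market. Section 3 escapes this limit with the following device.

**Example 2.** The regulator pairs each applicant with a random past borrower from the other group who repaid her loan. All lenders see the same two files and are not told which is the applicant's. Each lender makes one decision for the pair.

For a deserving applicant, the pair consists of one deserving member of each group, whichever group she belongs to. Nothing the lenders do can therefore treat the groups differently. Theorem 1 shows that this regulation is optimal, and describes the classifiers it allows by explicit linear inequalities.

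Section 4 contains the main result, which concerns ED. Here pairing fails, because the decoy would need the same label as the applicant, and nobody knows that label. We instead insert the applicant into a queue of decoys, where her label moves a change point by one step. Theorem 2 shows that this gives exact ecosystem fairness. It also shows that the queue is forced: in suitable markets, *every* fair regulation can be converted into a rule for the queue.

Section 5 computes the price. For a binary classifier whose error rates all equal $\beta<1/2$, the best guarantees are as follows. Advantage means true-positive rate minus false-positive rate.

| Requirement | Least error | Greatest advantage |
|---|---|---|
| EO or ED for a single lender | $\beta$ | $1-2\beta$ |
| EO for the ecosystem | $\frac32\beta-\beta^2$ | $(1-\beta)(1-2\beta)$ |
| ED for the ecosystem | $2\beta-\Theta(\beta^2)$ | $\Theta\big((1-2\beta)^2\big)$ |

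Proofs are in Appendix A. Appendix B treats Demographic Parity and more than two groups.

**Related literature.** Failures of fairness under composition were studied by Bower et al. (2017), Dwork and Ilvento (2019), Ray et al. (2023) and GST. The general remedy of Dwork and Ilvento for competing tasks, given for individual fairness, runs one randomly chosen classifier, and so divides the market. Thibodeau et al. (2025) observe that parity of firms' realized market shares implies parity of market participation. That constraint depends on rivals' behavior and does not control the set of offers.

Lineups are fair representations in the sense of Zemel et al. (2013) and Feldman et al. (2015). Agarwal and Deshpande (2022) construct representations that preserve the accuracy of the best single fair classifier. Their designer needs the Bayes score, which here would mean pooling the lenders' knowledge. Lechner et al. (2021) prove impossibility results for representations that must serve several tasks or distributions. Our lineups serve one of each.

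Some ingredients are classical. The pair is the independent-coupling construction behind the functional representation lemma (El Gamal and Kim, 2011). The inequalities in Theorem 1 are those of Gale (1957) and Ryser (1957); see Gutmann et al. (1991) and He et al. (2021) for probabilistic forms. What is new is that competition forces them. Our analysis of the queue uses the random-walk view of change points (Hinkley, 1970), and its finite version resembles the hidden special round of Moran et al. (2009). To our knowledge, the queue and both optimality theorems are new.

## 2 Model

As in GST, a borrower is a triple $(x,a,y)\sim\mathcal D$ with features $x$, group $a\in\{0,1\}$ and unobserved label $y\in\{0,1\}$. She is *deserving* if $y=1$. We call $(x,a)$ her *file* and $(a,y)$ her *type*.

Lender $\ell\in[n]$ has a model that assigns each file a score $s_\ell$ in a finite set $S$. The score represents everything the lender can extract from $x$. A binary classifier is the case $S=\{0,1\}$.

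A lender's *technology* is $\mu=(\mu_{ay})$, where $\mu_{ay}$ is the law of its score on type $(a,y)$. We assume that these laws have full support. A *market* specifies, for each type, the joint law of $(s_1,\dots,s_n)$. Arbitrary correlations are allowed.

**Regulations.** A *regulation* consists of a distribution $\rho_a$, for each group $a$, over vectors $\omega=(\omega_1,\dots,\omega_n)$ of maps $\omega_\ell:S\to\{0,1\}$. When a member of group $a$ applies, $\omega\sim\rho_a$ is drawn independently of her, and lender $\ell$ makes an offer if $\omega_\ell(s_\ell)=1$. The regulation *induces* the classifier
$$f_\ell(s,a)=\Pr_{\omega\sim\rho_a}[\omega_\ell(s)=1].$$

This is the post-processing of Hardt et al. (2016), extended to many lenders with arbitrary shared randomness. The one restriction is that a lender's decision cannot use its rivals' scores of the applicant.

**Ecosystem fairness.** For a *sub-market* $K\subseteq[n]$, let $d_K(a,y)$ be the probability that a borrower of type $(a,y)$ gets an offer from some lender in $K$. In GST's terms, the level of EO under competition (EOC) in $K$ is $|d_K(0,1)-d_K(1,1)|$. The level of ED under competition (EDC) is $\max_y|d_K(0,y)-d_K(1,y)|$.

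A regulation is *ecosystem-EO* if the EOC level is zero in every sub-market, and *ecosystem-ED* if the EDC level is. Fairness then survives when lenders exit, or when applications reach only a fixed subset of them.

By inclusion–exclusion, the numbers $1-d_K(a,y)$ determine the law of the set of offers. So ecosystem-EO says that this law is the same for the deserving members of both groups, and ecosystem-ED says so for both labels. In particular, GST's welfare gap, the $v$-EOC level, vanishes for every utility $v$ that depends on the set of offers.

**Definition 1.** A classifier $f:S\times\{0,1\}\to[0,1]$ is *competition-proof for EO* under $\mu$ if every market whose lenders all have technology $\mu$ admits an ecosystem-EO regulation that induces $f$ for every lender. The definition for ED is the same with ecosystem-ED.

This benchmark is generous, since it lets the regulation be tailored to the market. At the other extreme, regulations that depend only on the technologies achieve little.

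**Proposition 1.** *Fix the lenders' technologies. Suppose one regulation has EOC level zero for $K=[n]$ in every market with these technologies. Then for each group there are weights $\lambda_\ell\ge0$ summing to one, and maps $g_\ell:S\to[0,1]$, such that an applicant with scores $(s_1,\dots,s_n)$ gets at least one offer with probability $\sum_\ell\lambda_\ell g_\ell(s_\ell)$.*

Her chance of a loan is thus that of being sent to one lender by lottery. A useful regulation must respond to the lenders' correlations. Decoys do this automatically, because the lenders' scores of a decoy carry those correlations. We assume from now on that the regulator can sample files of each type, for instance from historical records.

## 3 Equal Opportunity: the pair

In the *pair lineup*, an applicant from group $a$ is joined by an independent decoy of type $(1-a,1)$. The two files are listed in order of group. Each lender chooses a *pair rule* $\varphi:S^2\to[0,1]$, which gives its probability of an offer as a function of its two scores.

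Let $\sigma_0\sim\mu_{01}$ and $\sigma_1\sim\mu_{11}$ be independent. The rule $\varphi$ induces the classifier
$$f(s,0)=\mathrm E\,\varphi(s,\sigma_1),\qquad f(s,1)=\mathrm E\,\varphi(\sigma_0,s).$$

**Theorem 1.** *In every market, and for any choice of pair rules, the pair lineup is ecosystem-EO. For a technology $\mu$ and a classifier $f$, the following are equivalent.*

1. *$f$ is competition-proof for EO.*
2. *$f$ is induced by a pair rule.*
3. *$f$ is EO, that is, $\mathrm Ef(\sigma_0,0)=\mathrm Ef(\sigma_1,1)$, and for all $U,V\subseteq S$,*
$$\mathrm E\big[f(\sigma_1,1)\mathbf 1\{\sigma_1\in V\}\big]-\mathrm E\big[f(\sigma_0,0)\mathbf 1\{\sigma_0\in U\}\big]\le \Pr[\sigma_1\in V]\,\Pr[\sigma_0\notin U].\tag{1}$$

*Moreover, consider $n$ lenders with technology $\mu$ whose scores are identical on group 0 and independent within each type of group 1. Suppose a regulation's average induced classifier violates (1) by $\Delta$. Then its $v$-EOC level is at least $\Delta-1/(4\sqrt n)$ for the utility $v=\min\{R/n,\Pr[\sigma_1\in V]\}$, where $R$ is the number of offers.*

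The inequalities (1) are therefore exactly what EO lacks under competition. The correlation structure of Example 1 is the hardest one, for every technology.

Fairness here holds for the files themselves. It extends to interest rates and to any strategic or collusive behavior, provided the lenders cannot otherwise identify the applicant.

The simplest pair rule is the *conjunction rule*: make an offer if the existing classifier approves both files.

**Corollary 1.** *For a binary EO classifier with false-negative rate $\beta$, the conjunction rule has false-negative rate $2\beta-\beta^2$, and it only withdraws offers. Conversely, in Example 1, suppose a regulation only withdraws offers and has EOC level at most $\varepsilon$ for $K=[n]$. Then the lenders' average false-negative rate on group 1 is at least $2\beta-\beta^2-\beta^n-\varepsilon$.*

**Example 1 continued.** Under the conjunction rule, a deserving member of either group is rejected everywhere with probability $\beta+(1-\beta)\beta^n$. A rule that only withdraws offers cannot bring this below $\beta$ in group 0. The disjunction rule, which makes an offer if either file is approved, brings both groups to $\beta^{n+1}$ at the cost of more false positives.

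## 4 Equalized Odds: the queue

The *queue lineup* has a position for every $t\in\mathbb Z$; a finite version follows in Section 4.2. Position $t$ holds a member of group $t\bmod 2$. A position of group $a$ has *left type* $(a,1-a)$ and *right type* $(a,a)$.

An applicant from group $a$ is placed at position $a$. All positions to her left are filled with independent decoys of left type, and all positions to her right with independent decoys of right type. The resulting labels, which the lenders do not see, are shown below with the applicant's in bold.

| Applicant's type | $t=-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | Change point |
|---|---|---|---|---|---|---|---|
| $(0,0)$ | 1 | 0 | **0** | 1 | 0 | 1 | $0$ |
| $(0,1)$ | 1 | 0 | **1** | 1 | 0 | 1 | $1$ |
| $(1,1)$ | 1 | 0 | 1 | **1** | 0 | 1 | $1$ |
| $(1,0)$ | 1 | 0 | 1 | **0** | 0 | 1 | $2$ |

In each case there is a *change point* $k$: positions $t<k$ have left type, and positions $t\ge k$ have right type. The parity of $k$ is the applicant's label. Her group affects the queue only through a shift by two positions.

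Let $(T\xi)_t=\xi_{t+2}$. A *queue rule* is a measurable map $G:S^{\mathbb Z}\to[0,1]$ with $G\circ T=G$. A lender using $G$ computes its scores $\xi$ of the queue and makes an offer with probability $G(\xi)$.

**Theorem 2.**

*(a) In every market, and for any choice of queue rules, the queue lineup is ecosystem-ED.*

*(b) For every technology $\mu$, a classifier is competition-proof for ED if and only if it is induced by a queue rule.*

*(c) For every $\mu$ and $\delta>0$, there are an $\varepsilon>0$ and a market of lenders with technology $\mu$ such that the following holds. If a regulation has EDC level at most $\varepsilon$ in every sub-market, then its average induced classifier is within $\delta$, in every entry, of one induced by a queue rule.*

The idea of the converse is as follows. A fair regulation lets us explain the offers made to a deserving member of group 0 as offers made to a deserving member of group 1. Keep the regulation's random draw, and replace that borrower by an undeserving one. Fairness now lets us explain the new offers as made to an undeserving member of group 0. Repeating these steps in both directions produces an infinite sequence of hypothetical borrowers. In a sufficiently diverse market, a typical lender's scores of these borrowers form exactly the queue.

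### 4.1 The best queue rule

Write $\nu_t^-$ and $\nu_t^+$ for the score laws of the left and right types of position $t$. When the change point is $k$, the scores have law
$$P_k=\bigotimes_{t<k}\nu_t^-\otimes\bigotimes_{t\ge k}\nu_t^+ .$$
We write $\mathrm E_k$ for expectation under $P_k$. A queue rule has true-positive rate $\mathrm E_1G$ and false-positive rate $\mathrm E_0G$. Define
$$w_0=1,\qquad \frac{w_{k+1}}{w_k}=\frac{\nu_k^-(\xi_k)}{\nu_k^+(\xi_k)},\qquad Z_y=\sum_{k\equiv y\ (\mathrm{mod}\ 2)}w_k .$$

**Proposition 2.** *Suppose $\mu_{a0}\ne\mu_{a1}$ for some $a$. Then $Z_0$ and $Z_1$ are almost surely finite. For each $c>0$, the queue rule that makes an offer when $Z_1\ge cZ_0$ maximizes $\mathrm E_1G-c\,\mathrm E_0G$.*

With Theorem 2, this gives the exact frontier of error rates that ecosystem-ED can guarantee. Each lender can compute its best rule from its own technology.

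### 4.2 Finite queues

Use only the positions $0,\dots,2m-1$. Place the applicant at $2J+a$, where $J$ is secret and uniform on $\{0,\dots,m-1\}$, and fill the other positions as before.

**Proposition 3.** *The law of the finite queue is the same for deserving applicants of the two groups. For undeserving applicants the two laws are within total variation distance $1/m$. Each lender can still implement exactly any classifier induced by a queue rule.*

Thus $2m-1$ decoys give exact ecosystem-EO, and EDC level at most $1/m$ in every sub-market, *whatever* the lenders do. The regulator need not check that their rules are shift-invariant.

## 5 The price of ecosystem fairness

The *advantage* of a classifier is its true-positive rate minus its false-positive rate, averaged over the two groups. Its *error* is $(1-\text{advantage})/2$. Let $\mathrm{Adv}_{\rm EO}(\mu)$ and $\mathrm{Adv}_{\rm ED}(\mu)$ be the greatest advantages of competition-proof classifiers. Set
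$$\kappa_a=\sum_{s\in S}\frac{(\mu_{a1}(s)-\mu_{a0}(s))^2}{2(\mu_{a1}(s)+\mu_{a0}(s))}.$$
This is the fraction of the label's variance that the score explains in group $a$, when the two labels are equally likely.

**Theorem 3.**

*(a) $\mathrm{Adv}_{\rm EO}(\mu)$ is at least half the advantage of any EO classifier.*

*(b) For every $\mu$,*
$$\tfrac1{31}\min_a\kappa_a\le \mathrm{Adv}_{\rm ED}(\mu)\le\sqrt{2e}\,\max_a\kappa_a .$$

*(c) Suppose the score is a binary classifier whose four error rates equal $\beta<1/2$, so that $\kappa_a=(1-2\beta)^2$. Then $\mathrm{Adv}_{\rm EO}=(1-\beta)(1-2\beta)$. The least error of a classifier that is competition-proof for ED lies between*
$$2\beta-O(\beta^2)\qquad\text{and}\qquad 2\beta-\frac{\beta^2}{\beta^2+(1-\beta)^2}.$$

Letting $\beta\to1/2$ in (c) shows that the factor in (a) is tight. Part (b) separates the two notions. A classifier with 51% accuracy on every type satisfies both EO and ED on its own, with advantage $0.02$. Ecosystem-EO can guarantee it an advantage above $0.01$, whereas no ecosystem-ED regulation can guarantee $0.001$. For accurate classifiers the price is moderate: an error of 10% becomes 14% under EO and at most 18.8% under ED.

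**The benefits of competition.** Suppose the lenders' scores are independent within each type. Then their scores of the pair, or of the infinite queue, are independent given the applicant's type, and so are their offers. Every additional lender still gives a deserving borrower a fresh chance. Under the conjunction rule, she is rejected everywhere with probability $(2\beta-\beta^2)^n$.

For example, take five independent lenders with false-negative rate 10% and false-positive rate 0.1%. The regulated market misses fewer than 0.025% of deserving borrowers, and makes offers to at most 0.5% of the others. A divided market with that false-positive rate misses more than 9.9%.

A similar benefit holds without independence. If a strict majority of lenders approves each of the two files, then some lender approves both. So the conjunction rule misses a deserving borrower with probability at most $\sum_a\Pr[R\le n/2\mid A=a,Y=1]$, where $R$ counts the unregulated offers.

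## 6 Discussion and future work

Ecosystem fairness requires neither dividing the market nor pooling the lenders' data. Labeled samples suffice, and in the worst case full knowledge of the market adds nothing.

The results have limits. Optimality is a worst-case statement over markets, and a tailored regulation can do better in a particular one. The markets in Theorem 2(c) are large, and we do not determine how many lenders are needed to force the full price of ED. The decoys must be representative, which is demanding when repayment is observed only for past recipients of loans. Lineups also make an applicant's outcome depend on random other files, and they do not equalize utilities that depend on $x$.

Two questions remain open. Is the many-group queue of Appendix B optimal? And with three or more labels, can weakly informative lenders keep an advantage that does not vanish as $n$ grows?

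# Appendix

## A Proofs

### Proof of Proposition 1

Fix a group $a$, and let $d(s_1,\dots,s_n)$ be the probability of at least one offer. Vary the joint score law of type $(a,1)$ while keeping the other group fixed. By assumption, $d$ has the same mean under all joint laws with the given marginals.

The product law has full support, so it can be perturbed by a small multiple of any signed measure with zero marginals. Hence $d$ is orthogonal to all such measures, which means that $d=\sum_\ell d_\ell(s_\ell)$.

Since $\sum_\ell\min d_\ell=\min d\ge0$, we may move constants among the $d_\ell$ to make each nonnegative. Also $\sum_\ell\max d_\ell=\max d\le1$. Choose $\lambda_\ell\ge\max d_\ell$ summing to one, and put $g_\ell=d_\ell/\lambda_\ell$, with $0/0=0$. ∎

### Proof of Theorem 1

The decoy and the lenders' coins are independent of the applicant given her group. Fixing them makes each decision a function of that lender's score of the applicant, so the lineup is a regulation. For a deserving applicant from either group, the pair consists of independent files of types $(0,1)$ and $(1,1)$. The offers therefore have the same law. This proves the first assertion, and also $2\Rightarrow1$.

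Write $p=\mu_{01}$ and $q=\mu_{11}$.

*The last assertion.* Let $f$ be the average induced classifier. For a deserving member of group 1, let $\hat q$ be the fraction of lenders whose score lies in $V$. Then
$$\frac1n\sum_\ell\omega_\ell(s_\ell)\mathbf 1\{s_\ell\in V\}\le\min\{R/n,\hat q\}\le v+(\hat q-q(V))_+ .$$
By independence, $\mathrm E(\hat q-q(V))_+=\frac12\mathrm E|\hat q-q(V)|\le1/(4\sqrt n)$. Her expected utility is therefore at least
$$\mathrm E\big[f(\sigma_1,1)\mathbf 1\{\sigma_1\in V\}\big]-\frac1{4\sqrt n}.$$

A deserving member of group 0 has one common score $\sigma_0$, and
$$v\le (R/n)\mathbf 1\{\sigma_0\in U\}+q(V)\mathbf 1\{\sigma_0\notin U\}.$$
Her expected utility is at most $\mathrm E[f(\sigma_0,0)\mathbf 1\{\sigma_0\in U\}]+q(V)(1-p(U))$. Subtracting gives the assertion.

*$1\Rightarrow3$.* A sub-market with one lender shows that $f$ is EO. Letting $n\to\infty$ in the last assertion gives (1).

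*$3\Rightarrow2$.* Let $\tau$ be the common true-positive rate. Build a network with a source, two copies of $S$ and a sink, with these capacities:

- $q(s')f(s',1)$ from the source to $s'$ in the first copy;
- $q(s')p(s)$ from $s'$ in the first copy to $s$ in the second;
- $p(s)f(s,0)$ from $s$ in the second copy to the sink.

Consider the cut whose source side meets the first copy in $V$ and the second in $U$. Its capacity is $\tau$, plus the right side of (1), minus the left side of (1). This is at least $\tau$. By the max-flow min-cut theorem, some flow saturates all source and sink edges. Let $\varphi(s,s')$ be the flow from $s'$ to $s$ divided by $p(s)q(s')$. This pair rule induces $f$. ∎

### Proof of Corollary 1

The conjunction rule has true-positive rate $(1-\beta)^2$.

For the converse, only withdrawing offers means that $\omega_\ell(0)=0$ always. Deserving members of group 0 are then missed with probability at least $\beta$. Under $\rho_1$, let $B$ be the number of lenders with $\omega_\ell(1)=1$. Deserving members of group 1 are missed with probability $\mathrm E\beta^B$, so $\mathrm E\beta^B\ge\beta-\varepsilon$.

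By convexity on $[0,n]$, we have $\beta^B+B/n\le1+\beta^n$. The average true-positive rate on group 1 is therefore
$$(1-\beta)\,\mathrm EB/n\le(1-\beta)^2+\beta^n+\varepsilon.\qquad ∎$$

### Proof of Theorem 2

For (a), the queue is a regulation for the same reason as the pair. Deserving applicants of both groups produce the queue of files with change point 1. Undeserving applicants produce change point 0 or 2, and the shift by two carries one of these laws to the other. The vector of all lenders' offer probabilities is a shift-invariant function of the files. So its law depends only on the applicant's label.

Parts (b) and (c) follow from the next lemma.

**Lemma 1.** *For every $\mu$ there are markets $\mathcal M_1,\mathcal M_2,\dots$, all of whose lenders have technology $\mu$, with the following property. Suppose that, along a subsequence, we are given ecosystem-ED regulations of $\mathcal M_N$ whose average induced classifiers converge to $f$. Then $f$ is induced by a queue rule.*

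In (b), "if" follows from (a), and "only if" follows from the lemma.

For (c), let $\mathcal Q$ be the set of classifiers induced by queue rules. By the lemma and compactness of the set of classifiers, there is an $N$ for which every ecosystem-ED regulation of $\mathcal M_N$ has average classifier at distance less than $\delta$ from $\mathcal Q$. The regulations of $\mathcal M_N$ form a compact set, on which the EDC levels and the average classifier are continuous. If no $\varepsilon>0$ worked, a limit of counterexamples would be ecosystem-ED and at distance at least $\delta$. This is a contradiction. ∎

### Proof of Lemma 1

**Step 1: the markets.** Create $N$ *templates* of each of the four types. A *table* $\theta$ assigns a score to every template. Let $\Pi$ be the law of a table with independent entries, where $\theta(z)\sim\mu_{ay}$ for $z$ of type $(a,y)$.

Choose $n$ and tables $\theta_1,\dots,\theta_n$, with repetitions allowed, whose empirical distribution is within total variation distance $1/N$ of $\Pi$. There is one lender for each table.

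To generate a borrower of type $(a,y)$, draw a uniform template $z$ of that type. For each $\ell$, draw $s_\ell$ given $\theta_\ell(z)$ according to a maximal coupling of the law of $\theta_\ell(z)$ with $\mu_{ay}$. Every lender then has technology exactly $\mu$.

The probability that $s_\ell\ne\theta_\ell(z)$ is the total variation distance between $\mu_{ay}$ and the empirical law of the $N$ relevant entries of $\theta_\ell$. Under $\Pi$, this distance has mean at most $\sqrt{|S|/N}$. Hence, for a uniformly random lender $\ell$,
$$\Pr[s_\ell\ne\theta_\ell(z)]\le\eta_N:=\sqrt{|S|/N}+1/N .$$

**Step 2: a chain of hypothetical borrowers.** Fix an ecosystem-ED regulation $(\rho_0,\rho_1)$ of $\mathcal M_N$. For each $y$, the offer vectors for types $(0,y)$ and $(1,y)$ have the same law. Couple the two experiments so that these vectors are equal. Let $\gamma_y$ be the resulting joint law of the rule vectors and templates, $(\omega,z)$ for group 0 and $(\omega',z')$ for group 1.

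Under $\gamma_y$, the template $z$ is uniform and independent of $\omega\sim\rho_0$. Likewise $z'$ is uniform and independent of $\omega'\sim\rho_1$. For an independent uniform $\ell$,
$$\Pr\big[\omega_\ell(\theta_\ell(z))\ne\omega'_\ell(\theta_\ell(z'))\big]\le2\eta_N.\tag{2}$$

We glue copies of $\gamma_0$ and $\gamma_1$ into a process $(\omega^t,z_t^-,z_t^+)_{t\in\mathbb Z}$ such that, for every $k$,
$$(\omega^{k-1},z_{k-1}^-)\ \text{ and }\ (\omega^k,z_k^+)\quad\text{have joint law }\gamma_{k\bmod2}.$$
Here the pair with even index plays the role of group 0. To do this, let $(\omega^t)$ be the Markov chain with the prescribed laws of consecutive pairs. These laws are consistent, since both of those involving $\omega^t$ give it the marginal $\rho_{t\bmod2}$. Given the chain, draw the pairs $(z_{k-1}^-,z_k^+)$ independently, each from its conditional law given $(\omega^{k-1},\omega^k)$.

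The law of the process is invariant under shifts by two. The template $z_t^-$ has the left type of position $t$, and $z_t^+$ has the right type. Each is uniform and independent of $\omega^t$.

Given $\omega^t$, the template $z_t^-$ is independent of $(z_i^-)_{i<t}$, by the Markov property. Since it is also independent of $\omega^t$, the templates $z_t^-$ are mutually independent. By the mirror argument, so are the $z_t^+$. No left type is a right type. Consequently, any $d$ of the templates $z_t^\pm$ are distinct, except with probability at most $d^2/N$.

**Step 3: the view of a typical lender.** Draw $\ell$ uniformly, independently of the process, and set
$$F_t=\omega^t_\ell\in\{0,1\}^S,\qquad \xi_t^\pm=\theta_\ell(z_t^\pm)\in S .$$
These variables take values in finite sets that do not depend on $N$. Pass to a subsequence along which all finite-dimensional laws converge. The limit process is invariant in law under shifts by two. By the hypothesis and (2), it satisfies
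$$\mathrm EF_t(s)=f(s,t\bmod2),\qquad F_{k-1}(\xi^-_{k-1})=F_k(\xi_k^+)\quad\text{almost surely}.\tag{3}$$

*Claim. In the limit, each score $\xi_t^\pm$ has law $\nu_t^\pm$ and is independent of the collection consisting of $F_t$ and all the other scores.*

To prove the claim, return to finite $N$. Let $z$ be the template of the score in question, and let $\nu$ be its claimed law. Let $u_2,\dots,u_d$ be the templates of finitely many other scores. Fix a map $F\in\{0,1\}^S$ and values $r_1,\dots,r_d\in S$.

For a template $j$ of the type of $z$, and a list $I=(i_2,\dots,i_d)$ of distinct templates other than $j$, define
$$\psi_{j,I}(\theta)=\big(\mathbf 1\{\theta(j)=r_1\}-\nu(r_1)\big)\prod_{m=2}^d\mathbf 1\{\theta(i_m)=r_m\}.$$
Regard this as a function of the lender, through $\theta_\ell$. Let $\langle\cdot,\cdot\rangle$ be the inner product that averages over lenders.

Condition on $\omega^t$, and put $h(\ell)=\mathbf 1\{\omega_\ell^t=F\}$. For each $j$, choose a list $I_j$ that maximizes $|\langle h,\psi_{j,I}\rangle|$, and write $\psi_j=\psi_{j,I_j}$.

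If $j'\notin I_j\cup\{j\}$, then $\theta(j')$ appears in $\psi_j\psi_{j'}$ only through a centered factor. The product then has mean zero under $\Pi$, so $|\langle\psi_j,\psi_{j'}\rangle|\le2/N$. For each $j$ there are at most $d$ other values of $j'$, and their inner products are at most 1 in absolute value. Therefore $\sum_{j,j'}|\langle\psi_j,\psi_{j'}\rangle|\le N(d+2)$. For suitable signs $\epsilon_j$, Cauchy–Schwarz gives
$$\frac1N\sum_j|\langle h,\psi_j\rangle|=\frac1N\Big\langle h,\sum_j\epsilon_j\psi_j\Big\rangle\le\sqrt{\frac{d+2}N}.$$

Given $\omega^t$, the template $z$ is uniform. Whenever $z,u_2,\dots,u_d$ are distinct, the choice of $I_z$ ensures that $|\langle h,\psi_{z,(u_2,\dots,u_d)}\rangle|\le|\langle h,\psi_z\rangle|$, however the $u_m$ depend on $z$ and $\omega^t$. Hence
$$\left|\mathrm E\Big[\mathbf 1\{F_t=F\}\big(\mathbf 1\{\theta_\ell(z)=r_1\}-\nu(r_1)\big)\prod_{m=2}^d\mathbf 1\{\theta_\ell(u_m)=r_m\}\Big]\right|\le\sqrt{\frac{d+2}N}+\frac{d^2}N .$$
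Letting $N\to\infty$ proves the claim.

**Step 4: the queue rule.** Work with the limit process. By the claim, all scores are mutually independent. So the sequence $\xi^{(k)}$ with entries $\xi_t^-$ for $t<k$ and $\xi_t^+$ for $t\ge k$ has law $P_k$. The measures $P_k$ have the same null sets, because any two differ in finitely many factors, each of full support.

Choose measurable maps $G_k:S^{\mathbb Z}\to[0,1]$ with
$$G_k(\xi^{(k)})=\mathrm E\big[F_k(\xi_k^+)\mid\xi^{(k)}\big].$$

The sequences $\xi^{(t)}$ and $\xi^{(t+1)}$ agree outside position $t$. Call their common part $\zeta_t$, and let $H_t(s,\zeta_t)=\mathrm E[F_t(s)\mid\zeta_t]$. By the claim, each of $\xi_t^+$ and $\xi_t^-$ is independent of $(F_t,\zeta_t)$. Using (3) in the second line,
$$G_t(\xi^{(t)})=\mathrm E\big[F_t(\xi_t^+)\mid\xi_t^+,\zeta_t\big]=H_t(\xi_t^+,\zeta_t),$$
$$G_{t+1}(\xi^{(t+1)})=\mathrm E\big[F_t(\xi_t^-)\mid\xi_t^-,\zeta_t\big]=H_t(\xi_t^-,\zeta_t).$$
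As functions on $S^{\mathbb Z}$, both $G_t$ and $G_{t+1}$ therefore equal $H_t$ almost everywhere. In particular, $G_0=G_1=G_2$ almost everywhere.

Invariance of the process under shifts by two gives $G_2=G_0\circ T$ almost everywhere. So $G_0=G_0\circ T$ almost everywhere. Since $T$ carries $P_k$ to $P_{k-2}$, it preserves null sets. Thus
$$G=\limsup_{j\to\infty}G_0\circ T^j$$
is a queue rule that equals $G_0$ almost everywhere.

In the lineup of an applicant from group $a$, the decoys' scores have the law of $\zeta_a$. If her score is $s$, then $G$ makes her an offer with probability
$$\mathrm EH_a(s,\zeta_a)=\mathrm EF_a(s)=f(s,a).\qquad ∎$$

### Proof of Proposition 2

We have $w_k=dP_k/dP_0$. Let $b_a=\sum_s\sqrt{\mu_{a0}(s)\mu_{a1}(s)}$. Then $\mathrm E_0\sqrt{w_k}$ is a product of $|k|$ factors alternating between $b_0$ and $b_1$, and $b_0b_1<1$. So $\sum_k\sqrt{w_k}$ is almost surely finite, and hence so is $Z=Z_0+Z_1$. The event $Z=\infty$ is shift-invariant, and we make no offer on it.

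Put $\pi_k=w_k/Z$. Since $\pi_k\circ T=\pi_{k+2}$, the ratio $Z_1/Z_0$ is shift-invariant. For any shift-invariant $\phi\ge0$,
$$\mathrm E_1\Big[\phi\frac{Z_0}Z\Big]=\sum_i\mathrm E_0\Big[\phi\frac{w_1w_{2i}}Z\Big]=\sum_i\mathrm E_{2i}[\phi\,\pi_1]=\sum_i\mathrm E_0[\phi\,\pi_{1-2i}]=\mathrm E_0\Big[\phi\frac{Z_1}Z\Big].$$
Taking $\phi=GZ/Z_0$ gives
$$\mathrm E_1G-c\,\mathrm E_0G=\mathrm E_0\big[G\cdot(Z_1/Z_0-c)\big].$$
The stated rule maximizes the integrand pointwise. ∎

### Proof of Proposition 3

The change point is $2J+1$ for both deserving types, $2J$ for type $(0,0)$, and $2J+2$ for type $(1,0)$. The laws of $2J$ and $2J+2$ are at total variation distance $1/m$. Given the change point, the law of the queue does not depend on the applicant's type. This proves the first two assertions.

To implement the classifier of a queue rule $G$, a lender appends simulated scores with laws $\nu_t^-$ for $t<0$ and $\nu_t^+$ for $t\ge2m$, and applies $G$. The result is a shift by $2J$ of its scores of an infinite queue, and $G$ is invariant under that shift. ∎

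### Proof of Theorem 3

By Theorems 1 and 2, it suffices to consider pair rules and queue rules.

**Part (a).** Let $f$ be EO with true-positive rate $\tau$. The pair rules $f(s,0)f(s',1)$ and $1-(1-f(s,0))(1-f(s',1))$ induce $\tau f$ and $\tau+(1-\tau)f$, respectively. They multiply the advantage by $\tau$ and by $1-\tau$.

**Part (b), upper bound.** Let $\kappa=\max_a\kappa_a$. The case $\kappa=0$ is trivial. Otherwise set $M=\lceil1/\kappa\rceil$.

Let $\bar\nu_t=(\nu_t^-+\nu_t^+)/2$, and write $\nu_t^-=(1+g_t)\bar\nu_t$ and $\nu_t^+=(1-g_t)\bar\nu_t$. Under $\bar\nu_t$, the function $g_t$ has mean zero and second moment $\kappa_{t\bmod2}\le\kappa$.

Let $Q$ be the product measure with factors $\nu_t^-$ for $t<0$, $\bar\nu_t$ for $0\le t<M$, and $\nu_t^+$ for $t\ge M$. For $0\le t<M$, the density of $P_{t+1}-P_t$ with respect to $Q$ is
$$D_t=2g_t\prod_{0\le i<t}(1+g_i)\prod_{t<i<M}(1-g_i).$$
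Computing coordinate by coordinate,
$$\mathrm E_QD_t^2\le4\kappa(1+\kappa)^{M-1},\qquad |\mathrm E_QD_tD_{t'}|\le4\kappa^2(1+\kappa)^{M-2}\quad(t\ne t').$$
Since $(M-1)\kappa\le1$, it follows that
$$\mathrm E_Q\Big(\sum_{t=0}^{M-1}(-1)^tD_t\Big)^2\le4M\kappa(1+\kappa)^{M-1}\big(1+(M-1)\kappa\big)\le8eM\kappa .$$

If a queue rule $G$ has advantage $\alpha$, then $(-1)^t(\mathrm E_{t+1}G-\mathrm E_tG)=\alpha$ for every $t$. Summing, and using $\mathrm E_QD_t=0$,
$$M\alpha=\mathrm E_Q\Big[\big(G-\tfrac12\big)\sum_{t=0}^{M-1}(-1)^tD_t\Big]\le\sqrt{2eM\kappa}.$$
Hence $\alpha\le\sqrt{2e\kappa/M}\le\sqrt{2e}\,\kappa$.

**Part (b), lower bound.** Now let $\kappa=\min_a\kappa_a$, which we may assume is positive. In the notation above,
$$b_a=\mathrm E_{\bar\nu_a}\sqrt{1-g_a^2}\le\sqrt{1-\kappa}\le e^{-\kappa/2}.$$

Split the queue into two rows $(\xi_{2i+a})_{i\in\mathbb Z}$, one for each group. Under $P_k$ the rows have change points $k_0=\lceil k/2\rceil$ and $k_1=\lfloor k/2\rfloor$. The applicant's label is $y=k_0-k_1$.

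Let $\hat k_a$ be the smallest maximum-likelihood estimate of $k_a$ from row $a$ alone. For $j\ge0$, the square root of the likelihood ratio of $k_a+j$ against $k_a$ is a nonnegative supermartingale with mean $b_a^j$. The same holds for $k_a-j$. So $\hat k_a$ exists almost surely, and the maximal inequality for nonnegative supermartingales gives
$$\Pr\big[|\hat k_a-k_a|\ge j\big]\le2e^{-j\kappa/2}.$$

The two estimation errors are independent, and their laws do not depend on $k$. Let $W=(\hat k_0-k_0)-(\hat k_1-k_1)$ and $j=\lceil6/\kappa\rceil$. With probability at least $(1-2e^{-3})^2>0.81$, we have $|W|\le2j-2$. This range contains $4j-3\le25/\kappa$ integers. So some integer $r$ satisfies $\Pr[W=r]\ge\kappa/31$.

Make an offer when both estimates exist and $\hat k_0-\hat k_1\ge r+1$. This is a queue rule, because $T$ lowers both estimates by one. Since $\hat k_0-\hat k_1=y+W$, its advantage is
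$$\Pr[W\ge r]-\Pr[W\ge r+1]=\Pr[W=r]\ge\kappa/31 .$$

**Part (c), EO.** The advantage of a pair rule $\varphi$ equals
$$(1-2\beta)\Big[(1-\beta)\varphi(1,1)-\tfrac{1-2\beta}2\big(\varphi(1,0)+\varphi(0,1)\big)-\beta\varphi(0,0)\Big].$$
The conjunction rule maximizes it, with value $(1-\beta)(1-2\beta)$.

**Part (c), ED upper bound.** Let $\lambda=(1-\beta)/\beta$. Then $\log_\lambda w_k$ is a walk with steps $\pm1$, so all of its maximizers have the same parity. Make an offer when they are odd. This is a queue rule.

Seen from the true change point, the two sides of the walk are independent, and each steps up with probability $\beta$. Each side reaches height $j\ge1$ with probability $\lambda^{-j}$. The overall maximum height is therefore at least $j$ with probability $2\lambda^{-j}-\lambda^{-2j}$. The rule errs exactly when this height is odd, which has probability
$$\sum_{j\ge1}(-1)^{j+1}\big(2\lambda^{-j}-\lambda^{-2j}\big)=2\beta-\frac{\beta^2}{\beta^2+(1-\beta)^2}.$$

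**Part (c), ED lower bound.** We may assume that $\beta$ is small, so that $\lambda>3$. By Proposition 2 with $c=1$, an optimal rule chooses the label $y$ with larger $Z_y$. The walk seen from the change point has the same law for both labels, so take the change point to be 0.

Let $\mathcal E$ be the event that the score is wrong at position 0 and correct at positions $-1,1,2$. It has probability $\beta(1-\beta)^3$. On $\mathcal E$,
$$w_1=\lambda,\qquad w_0=w_2=1,\qquad w_{-1}=w_3=1/\lambda .$$
Let $B$ be the sum of all the other $w_k$, and let $b=2\sqrt{\beta(1-\beta)}$. Then
$$\Pr[B\ge1\mid\mathcal E]\le\mathrm E\big[\sqrt B\mid\mathcal E\big]\le\frac{2}{\sqrt\lambda}\cdot\frac b{1-b}=O(\beta).$$

On $\mathcal E\cap\{B<1\}$ we have $Z_0<3<Z_1$, and the rule errs. The same argument applies to the mirror image of $\mathcal E$, in which position $-1$ is wrong and positions $0,-2,-3$ are correct. The two events are disjoint. So the error is at least
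$$2\beta(1-\beta)^3(1-O(\beta))=2\beta-O(\beta^2).\qquad ∎$$

## B Additional fairness notions and more groups

**Demographic Parity.** Draw the decoy from the whole of the other group, and let $\sigma_a$ be the score of a random member of group $a$. Theorem 1 and its proof then hold for Demographic Parity, with the conditioning on $Y=1$ removed, when a technology specifies only the two laws of $\sigma_0$ and $\sigma_1$.

**More than two groups.** Both constructions extend to $g$ groups. We claim optimality only for $g=2$.

For EO, add one deserving decoy from each other group. The lineup of a deserving applicant again has a law that does not depend on her group. The conjunction rule has false-negative rate $1-(1-\beta)^g\le g\beta$.

For ED, use one doubly infinite row for each group, with deserving decoys at negative positions and undeserving decoys elsewhere. The applicant replaces position 0 of her own row. Her row then has change point $y$, and all other rows have change point 0. Require rules to be invariant under shifting the rows by integers that sum to zero. Such shifts carry the lineup of type $(a,y)$ to that of any type $(a',y)$, so the regulation is ecosystem-ED.

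Suppose all error rates equal $\beta<1/2$. Estimate each row's change point by the smallest maximum-likelihood estimate, and make an offer when the estimates sum to at least one. An estimate is correct unless one of its two walks returns to its starting height. Each walk does so with probability $\beta+(1-\beta)/\lambda=2\beta$. The error is therefore at most $4g\beta$, for any number of lenders.
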